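# On the minimax suboptimality of linear plug-in classifiers over smooth decision boundaries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many classifiers take the sign of a regression estimate that is linear in the labels. Nearest neighbors, local polynomials and kernel ridge regression are examples. Rules of this kind can be minimax optimal when the regression function is smooth. When the smoothness lies in the decision boundary, they have long been suspected to be slower than empirical risk minimization, but squared-loss lower bounds for linear estimators do not survive taking the sign. We determine the minimax excess classification risk of the whole family, up to log factors, in every dimension $d\ge2$. It is polynomially suboptimal whenever the boundary has Hölder exponent $\beta>1$. Under a margin condition alone, no rule in the family gains from boundary smoothness beyond Lipschitz continuity. In particular, the best rate for half-spaces with Massart noise is $n^{-1/d}$, whereas empirical risk minimization attains $n^{-1}$. Piecewise smooth noise improves the rate, but never beyond $n^{-2/(d+2)}$. For a constant noise level the rate is $n^{-\beta/(2\beta+d-2)}$. The main tool is a two-point lower bound in which an operator norm replaces the Kullback–Leibler divergence.

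## 1 Introduction

A classifier can be built by searching for a decision boundary, or by estimating the conditional mean of the label and taking its sign. The second approach, called plug-in, is usually cheaper, and in its most common forms the estimate is a weighted sum of the labels. This paper determines how much accuracy such rules lose when the boundary is regular. The present section is informal, and precise definitions follow in Sections 2 and 3.

### 1.1 Nonparametric classification

We study the following problem.

> The data are $n$ independent pairs $(X_i,Y_i)\in[0,1]^d\times\{-1,1\}$, where $X_i$ is uniform and $\mathbb E[Y_i\mid X_i]=\mu(X_i)$. The function $\mu$ changes sign across a surface of Hölder smoothness $\beta$. The goal is to predict almost as well as $\operatorname{sgn}\mu$.

We call a classifier a *linear rule* if it has the form

$$\hat g(x)=\operatorname{sgn}\Big(w_0(x;X_1,\dots,X_n)+\sum_{i=1}^nY_i\,w_i(x;X_1,\dots,X_n)\Big).$$

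Linearity refers only to the labels, and the dependence on $x$ is arbitrary. Table 1 compares the best linear rule with empirical risk minimization, which can be carried out over deep ReLU networks.

**Table 1.** Worst-case excess risk, up to log factors.

| Noise | Best linear rule (this work) | Empirical risk minimization (known) |
|---|---|---|
| $\lvert\mu\rvert\asymp(\text{distance to boundary})^\kappa$ | $n^{-\frac{1+\kappa}{2\kappa+d}}$ (Sec. 4.1) | $n^{-\frac{1+\kappa}{2\kappa+1+(d-1)/\beta}}$ |
| constant | $n^{-\frac{\beta}{2\beta+d-2}}$ (Sec. 4.2) | $n^{-\frac{\beta}{\beta+d-1}}$ |
| $\alpha$-Hölder on each side | $n^{-\frac{s}{2s+d-2}}$, $s=\min\{\beta,1+\alpha,2\}$ (Sec. 4.3) | $n^{-\frac{\beta}{\beta+d-1}}$ |

*Note.* The middle column gives both upper and lower bounds, and the right column gives upper bounds. Half-spaces correspond to $\beta=\infty$. In each row the rates agree at $\beta=1$ and differ polynomially for every $\beta>1$.

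### 1.2 Related work on plug-in rules and linear methods

Mammen and Tsybakov (1999) and Tsybakov (2004) obtained fast rates for empirical risk minimization over smooth boundaries. The former paper observed that these rates cannot be guaranteed for plug-in rules. Audibert and Tsybakov (2007) recorded the resulting conjecture that plug-in rules are generally slower. They refuted it under a different assumption, Hölder smoothness of $\mu$, for which a linear rule is optimal. Koch et al. (2026) prove a similar optimality of linear smoothers in policy learning.

Under assumptions on the boundary, the question is meaningful only for a restricted family of regression estimators, since every classifier is the sign of something. Linear estimators are the classical family, and to our knowledge its minimax classification risk has not been determined.

For squared loss, the suboptimality of linear estimators on functions with jumps is well understood (Korostelev and Tsybakov, 1993; Donoho and Johnstone, 1998). Imaizumi and Fukumizu (2019) used it to separate deep networks from kernel methods. Such results do not bound the classification risk from below, because a poor estimate of $\mu$ can have the correct sign. The classification rates of deep networks (Kim et al., 2021; Meyer, 2023) have therefore lacked the corresponding comparison.

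Several lower bounds do concern classification. Those based on dimension or margin complexity (Ben-David et al., 2002; Kamath et al., 2020) need a class that is hard to represent, which half-spaces in fixed dimension are not. Daniely et al. (2014) bound the approximation ratio of kernel methods under adversarial labels. Other results treat particular algorithms, such as nearest neighbors (Samworth, 2012; Chaudhuri and Dasgupta, 2014), or averaging and hinge-loss minimization under Massart noise (Awasthi et al., 2015).

### 1.3 Contribution of this paper

Our contributions are as follows.

- We give a general lower bound on the misclassification probability of linear rules. It allows weights that depend arbitrarily on the random design.
- We find the optimal exponent for linear rules in each model of Table 1. This proves the suspected suboptimality for all $d\ge2$, all $\beta>1$ and all $\kappa\ge0$.
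- We show that linear rules suffer from the curse of dimensionality even for half-spaces, and even when the noise level is arbitrarily smooth on each side.

Section 2 defines the target classes and recalls what empirical risk minimization attains. Section 3 develops the general lower bound, and Section 4 applies it. Section 5 summarizes the results and their limitations. The longer proofs are in the appendix.

### 1.4 Notation

- We fix $d\ge2$ and write $\Omega=[0,1]^d$, $x=(x',x_d)$ and $X^n=(X_1,\dots,X_n)$. We set $\operatorname{sgn}0=1$ and $0^0=1$.
- $|\cdot|$ is the Euclidean norm of a vector or the Lebesgue measure of a set.
- We fix $L\ge2$ and $0<\gamma_0<\gamma_1<1$, and put $\gamma=(\gamma_0+\gamma_1)/2$.
- $\mathcal H^s$ is the set of functions on a unit cube whose partial derivatives of order at most $\lceil s\rceil-1$ are bounded by $L$, and whose derivatives of order $\lceil s\rceil-1$ are $(s-\lceil s\rceil+1)$-Hölder with constant $L$.
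- Constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on $d$ and the parameters of the class. Rates are stated for all sufficiently large $n$.

## 2 Classification with smooth decision boundaries

### 2.1 General settings and target classes

**Definition 2.1.** For a classifier $\hat g$ trained on data generated by $\mu$, put $\operatorname{err}(x,\mu)=\mathbb P_\mu(\hat g(x)\ne\operatorname{sgn}\mu(x))$. The *excess risk* is

$$R(\hat g,\mu)=\int_\Omega|\mu(x)|\operatorname{err}(x,\mu)\,dx .$$

This is the expected test error of $\hat g$ minus the Bayes error.

**Definition 2.2.** For $1\le\beta<\infty$, let $\mathcal B_\beta$ be the set of functions $b:[0,1]^{d-1}\to[\frac14,\frac34]$ in $\mathcal H^\beta$. Let $\mathcal B_\infty$ be the set of affine functions with this range. Write $\zeta_b(x)=x_d-b(x')$. In each class below, $b$ runs over $\mathcal B_\beta$.

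- For $\kappa\ge0$, $\mathcal M^\kappa_\beta$ consists of all measurable $\mu$ with
$$\gamma_0|\zeta_b|^\kappa\le\mu\operatorname{sgn}\zeta_b\le\gamma_1|\zeta_b|^\kappa .$$
- $\mathcal U_\beta$ consists of the functions $\mu=\gamma\operatorname{sgn}\zeta_b$.
- For $\alpha>0$, $\mathcal P^\alpha_\beta$ consists of the functions $\mu=\mu_1\mathbf 1_{\{\zeta_b\ge0\}}-\mu_2\mathbf 1_{\{\zeta_b<0\}}$, where $\mu_1,\mu_2:\Omega\to[\gamma_0,\gamma_1]$ belong to $\mathcal H^\alpha$.

The class $\mathcal M^0_\beta$ describes Massart noise, and $\mathcal U_\beta$ describes label flips at a constant known rate. We have $\mathcal U_\beta\subset\mathcal P^\alpha_\beta\subset\mathcal M^0_\beta$ and $\mathcal B_\infty\subset\mathcal B_\beta$. Every $\mu$ above satisfies $|\mu|\le\gamma_1$.

### 2.2 The rate of empirical risk minimization

The following benchmark is known. We include its short proof in Appendix A.1.

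**Theorem 2.3** (cf. Mammen and Tsybakov, 1999; Tsybakov, 2004; Meyer, 2023). *For $\beta<\infty$, the minimizer $\hat g$ of the training error over a suitable finite set of classifiers satisfies*

$$\sup_{\mu\in\mathcal M^\kappa_\beta}R(\hat g,\mu)\lesssim n^{-\frac{1+\kappa}{2\kappa+1+(d-1)/\beta}} .$$

*Up to log factors, the bound also holds for $\beta=\infty$, and the finite set can be chosen to consist of signs of ReLU networks.*

## 3 A lower bound for linear rules

### 3.1 Linear rules and their mean scores

**Definition 3.1.** A *linear rule* is a classifier

$$\hat g(x)=\operatorname{sgn}\Big(w_0(x;X^n)+\sum_{i=1}^nY_iw_i(x;X^n)\Big)$$

with measurable real weights. The weights may also depend on auxiliary randomness independent of the data. We write

$$R_{\rm lin}(\mathcal F)=\inf_{\hat g:\ \rm linear}\ \sup_{\mu\in\mathcal F}R(\hat g,\mu).$$

The definition covers weighted nearest neighbors, local polynomials and Laplacian label propagation. It also covers ridge regression, minimum-norm interpolation and squared-loss gradient descent with any kernel, including random features and neural tangent kernels. The kernel and its tuning may depend on the class and on any amount of unlabeled data. We condition on the auxiliary randomness throughout.

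Fix $x$ and $X^n$. Write $w=(w_1,\dots,w_n)$ and define the *mean score*

$$S(\mu)=w_0+\sum_{i=1}^nw_i\mu(X_i).$$

Put $c_0=(1-\gamma_1^2)^3/144$. We call $\mu$ *safe* if $\mathbb P_\mu(\hat g(x)\ne\operatorname{sgn}\mu(x)\mid X^n)<c_0$.

**Lemma 3.2.** *Let $|\mu|\le\gamma_1$ and let $\mu$ be safe. If $\mu(x)>0$, then $S(\mu)\ge c_0|w|$. If $\mu(x)<0$, then $S(\mu)<-c_0|w|$.*

*Proof.* The case $w=0$ is immediate, so normalize $|w|=1$. Put $Z=\sum_iw_i(Y_i-\mu(X_i))$ and $\sigma^2=1-\gamma_1^2$. Given $X^n$, we have $\mathbb EZ=0$, $\sigma^2\le\mathbb EZ^2\le1$ and $\mathbb EZ^4\le7$. Hölder's inequality gives $\mathbb E|Z|\ge\sigma^3/\sqrt7$. Hence the positive and negative parts of $Z$ both have mean at least $\sigma^3/6$.

By the Paley–Zygmund inequality, each of the events $\{Z>c_0\}$ and $\{Z<-c_0\}$ has probability at least $c_0$. Since $\hat g(x)=\operatorname{sgn}(S(\mu)+Z)$, the claim follows. ∎

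### 3.2 A two-point bound with an operator norm

Suppose that two regression functions have opposite signs at $x$. By Lemma 3.2, both can be safe only if $w$ correlates with their difference. We now describe families of differences with which no single $w$ correlates.

**Definition 3.3.** Let $u_a:\Omega\to[-2,2]$ be a jointly measurable family indexed by a random vector $a$, which is independent of $X^n$. The family is *$\rho$-diffuse* if

$$\mathbb E_a\langle\varphi,u_a\rangle_{L^2}^2\le\frac\rho n\|\varphi\|_{L^2}^2\quad\text{for all }\varphi\in L^2(\Omega),\tag{1}$$

$$\big|\{z\in\Omega:\mathbb E_au_a(z)^2>\theta\}\big|\le\frac\rho n\,\theta^{-d}\quad\text{for all }\theta>0.\tag{2}$$

The next lemma transfers (1) to weights chosen after seeing the design. It is proved in Appendix A.2.

**Lemma 3.4.** *A $\rho$-diffuse family satisfies*

$$\mathbb E_{X^n}\sup_{|w|=1}\mathbb E_a\Big(\sum_{i=1}^nw_iu_a(X_i)\Big)^2\le C\big(\rho+\rho^{1/(2d)}\big).$$

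**Theorem 3.5.** *There is $\rho_0=\rho_0(d,\gamma_1)>0$ with the following property. Suppose that $|\mu_a^\pm|\le\gamma_1$, that $\mu_a^+(x)>0>\mu_a^-(x)$ for every $a$, and that $u_a=\mu_a^+-\mu_a^-$ is $\rho_0$-diffuse. Then every linear rule satisfies*

$$\mathbb E_a\big[\operatorname{err}(x,\mu_a^+)+\operatorname{err}(x,\mu_a^-)\big]\ge c_0/2 .$$

*Proof.* The law of $X^n$ does not depend on $\mu$, and $w$ does not depend on $a$. If $\mu_a^+$ and $\mu_a^-$ are both safe, Lemma 3.2 gives $\sum_iw_iu_a(X_i)>2c_0|w|$. By Markov's inequality and Lemma 3.4, this has probability at most $1/2$ over $(X^n,a)$ when $\rho_0$ is small. On the complementary event, one of the two conditional error probabilities is at least $c_0$. ∎

**Remark 3.6.** Le Cam's two-point method applies to all classifiers and requires $n\|u_a\|_{L^2}^2\lesssim1$. On average this is a bound on the trace of $n\,\mathbb E_a[u_a\otimes u_a]$. Condition (1) bounds only its operator norm, which is much smaller when the $u_a$ are nearly orthogonal.

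### 3.3 Half-spaces with a random tilt

From now on $a$ is uniform on $[-\frac1{32d},\frac1{32d}]^{d-1}$. For a bounded, compactly supported $\psi:\mathbb R\to\mathbb R$ with Fourier transform $\hat\psi$, define

$$I(\psi)=\int_{\mathbb R}|\hat\psi(\xi)|^2|\xi|^{1-d}\,d\xi .$$

We have $I(\psi(\cdot/r))=r^dI(\psi)$. Moreover, $I(\psi)<\infty$ if the moments of $\psi$ of orders $0,\dots,d-1$ vanish.

The following estimate uses the Fourier-slice calculation of ridgelet analysis (Candès, 1999). Placing a moment-matched profile along a random direction is also familiar from statistical query lower bounds (Diakonikolas et al., 2017).

**Lemma 3.7.** *Suppose that $|\psi(v)|\le\min\{2,\,Br/(r+|v|)\}$ for some $B,r>0$. For any $x^*\in\mathbb R^d$, the family*

$$u_a(z)=\psi\big(z_d-x^*_d-a\cdot(z'-x^{*\prime})\big)$$

*satisfies*

$$\mathbb E_au_a(z)^2\le\frac{CB^2r}{r+|z-x^*|}\tag{3}$$

*and is $\rho$-diffuse with $\rho=Cn\big(I(\psi)+(B^2r)^d\big)$.*

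*Proof.* Extend $\varphi\in L^2(\Omega)$ by zero. The function $v\mapsto\int\varphi(z',v+a\cdot z')\,dz'$ has Fourier transform $\hat\varphi(-\xi a,\xi)$. Parseval's identity and the Cauchy–Schwarz inequality give

$$\langle\varphi,u_a\rangle^2\le CI(\psi)\int|\hat\varphi(-\xi a,\xi)|^2|\xi|^{d-1}d\xi .$$

The map $(a,\xi)\mapsto(-\xi a,\xi)$ has Jacobian $|\xi|^{d-1}$. Integrating over $a$ therefore yields $\mathbb E_a\langle\varphi,u_a\rangle^2\le CI(\psi)\|\varphi\|_{L^2}^2$, which is (1).

Let $D=\|z-x^*\|_\infty$. If this maximum is attained in one of the first $d-1$ coordinates, the argument of $\psi$ has a density bounded by $C/D$. Then $\mathbb E_au_a(z)^2\le C\|\psi\|_{L^2}^2/D\le CB^2r/D$. Otherwise the argument has modulus at least $D/2$, and the same bound follows from the envelope. Together with $|\psi|\le B$ this proves (3), and (3) implies (2). ∎

To pass from pointwise errors to the risk, we use hyperplanes $z_d=a\cdot z'+\lambda$ with $\lambda\in J=[\frac5{16},\frac{11}{16}]$. They belong to $\mathcal B_\infty$, even after a vertical shift of at most $1/32$. Put $\Omega_0=\{x\in\Omega:|x_d-\frac12|\le\frac1{16}\}$. For $x\in\Omega_0$ and $|y|\le\frac1{16}$, the hyperplane of slope $a$ passing at height $y$ above $x$ has intercept

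$$\lambda(x,a,y)=x_d-a\cdot x'+y\in J .$$

Let $(\mu_{a,\lambda})$ be any measurable family in a class $\mathcal F$. Averaging over $a$ and $\lambda\in J$, and changing variables from $\lambda$ to $y$, we obtain

$$\sup_{\mu\in\mathcal F}R(\hat g,\mu)\ge\int_{\Omega_0}\int_{-1/16}^{1/16}\mathbb E_a\Big[|\mu(x)|\operatorname{err}(x,\mu)\Big]_{\mu=\mu_{a,\lambda(x,a,y)}}dy\,dx .\tag{4}$$

**Corollary 3.8.** *Suppose that the functions $z\mapsto f^\pm(z_d-a\cdot z'-\lambda)$ belong to $\mathcal F$ and are bounded by $\gamma_1$, for all $a$ and all $\lambda\in J$. Suppose that $f^+\ge\delta>0$ and $f^-\le-\delta$ on $[-t/2,t/2]$, where $t\le1/8$. If $\psi=f^+-f^-$ satisfies the hypothesis of Lemma 3.7 and $n(I(\psi)+(B^2r)^d)$ is at most a sufficiently small constant, then $R_{\rm lin}(\mathcal F)\gtrsim\delta t$.*

*Proof.* For $x\in\Omega_0$ and $|y|\le t/2$, apply Lemma 3.7 with $x^*=(x',x_d+y)$, and then Theorem 3.5. Add the inequalities (4) for the two families. ∎

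## 4 Minimax rates of linear rules

The lower bounds are proved in this section, except for one case deferred to Appendix A.3. The matching rules are constructed in Appendix A.4.

### 4.1 Noise under a margin condition ($\mathcal M^\kappa_\beta$)

Our first main result says that the exponent for linear rules does not depend on $\beta$.

**Theorem 4.1.** *Let $1\le\beta\le\infty$. For $\kappa>0$,*

$$R_{\rm lin}(\mathcal M^\kappa_\beta)\asymp n^{-\frac{1+\kappa}{2\kappa+d}} .$$

*For $\kappa=0$,*

$$n^{-1/d}\lesssim R_{\rm lin}(\mathcal M^0_\beta)\lesssim(\log n/n)^{1/d}.$$

*Proof of the lower bound.* We construct two profiles that change sign at different points and whose difference has vanishing moments. For $T\ge2$ define

$$g^\pm(v)=\begin{cases}\gamma\operatorname{sgn}(v\pm1)\,|v\pm1|^\kappa,&|v|<T,\\ \gamma\operatorname{sgn}(v)\,|v|^\kappa,&|v|\ge T.\end{cases}$$

Fix $T$ so large that $|g^\pm(v)|/|v\pm1|^\kappa$ is within $(\gamma_1-\gamma_0)/4$ of $\gamma$ for $|v|\ge T$.

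Choose smooth $p_0,\dots,p_{d-1}$ supported in $[1,2]$ with $\int v^ip_j(v)\,dv=\mathbf 1_{\{i=j\}}$ for $0\le i,j<d$. Let $M_j$ be the $j$th moment of $g^+-g^-$. The function

$$\sum_{j<d}M_jH^{-j-1}p_j(v/H)$$

has moments $M_0,\dots,M_{d-1}$, is supported in $[H,2H]$, and is bounded by $C/H$. Subtract it from $g^+$, with $H\ge T$ a large constant. We then have

$$\gamma_0|v\pm1|^\kappa\le g^\pm(v)\operatorname{sgn}(v\pm1)\le\gamma_1|v\pm1|^\kappa,\qquad I(g^+-g^-)<\infty .$$

For small $t$, the profiles $f^\pm(v)=t^\kappa g^\pm(v/t)$ define members of $\mathcal M^\kappa_\infty$. Their difference has $I(\psi)\le Ct^{2\kappa+d}$ and satisfies the envelope condition with $B=Ct^\kappa$ and $r=t$. Hence Corollary 3.8 applies with $t=cn^{-1/(2\kappa+d)}$ and $\delta=\gamma_0(t/2)^\kappa$. It gives the lower bound $ct^{1+\kappa}$. ∎

Irregularity of $\mu$ is not the cause of this phenomenon. If $\mu$ is smooth, linear rules exploit that smoothness, but they still gain nothing from the boundary.

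**Theorem 4.2.** *For $\alpha\ge1$ and $1\le\beta\le\infty$,*

$$R_{\rm lin}(\mathcal M^1_\beta\cap\mathcal H^\alpha)\asymp n^{-\frac{2\alpha}{2\alpha+d}} .$$

*Proof.* For uniform design, $\alpha$-Hölder $\mu$ and the margin condition $|\{0<|\mu|\le u\}|\le Cu^q$, Audibert and Tsybakov (2007, Section 3) show that the local polynomial plug-in rule has excess risk $O(n^{-\alpha(1+q)/(2\alpha+d)})$. That rule is linear, and the condition holds here with $q=1$.

For the lower bound, use the functions $p_j$ to construct a smooth, compactly supported $\Phi$ that equals $1$ on $[-\frac12,\frac12]$ and has vanishing moments of orders $0,\dots,d-1$. Put

$$h=n^{-1/(2\alpha+d)},\qquad t=ch^\alpha,\qquad f^\pm(v)=\gamma v\pm t\,\Phi(v/h).$$

For small $c$, the derivatives of $f^\pm$ lie in $[\gamma_0,\gamma_1]$ and their zeros are $\mp t/\gamma$. The perturbation has $\alpha$-Hölder norm $O(c)$. Thus the profiles define members of $\mathcal M^1_\infty\cap\mathcal H^\alpha$. Now $I(\psi)\le Ct^2h^d$, so Corollary 3.8 applies with $B=Ct$, $r=h$ and $\delta=t/2$. ∎

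### 4.2 Constant noise ($\mathcal U_\beta$)

The proofs above hide a shift of the boundary by changing the noise level nearby. When the level is constant this is impossible, and linear rules recover part of the benefit of a smooth boundary.

**Theorem 4.3.** *Let $1<\beta\le\infty$. Then*

$$R_{\rm lin}(\mathcal U_\beta)\asymp\begin{cases}n^{-\frac{\beta}{2\beta+d-2}},&d\ge3,\\ (n\log n)^{-1/2},&d=2,\end{cases}$$

*where the exponent is $1/2$ for $\beta=\infty$. The lower bound also holds for $\beta=1$.*

*Proof of the lower bound.* First let $d\ge3$ and $\beta<\infty$. Divide $[0,1]^{d-1}$ into cells $Q_j$ of side $\ell=1/\lceil n^{1/(2\beta+d-2)}\rceil$. Fix a smooth bump with values in $[0,1]$, compactly supported in $(0,1)^{d-1}$ and equal to $1$ on $[\frac14,\frac34]^{d-1}$. Let $\Phi_j$ be its rescaling to $Q_j$. For $t=c\ell^\beta$ with $c$ small, the boundaries

$$b(z')=a\cdot z'+\lambda+t\sum_j\omega_j\Phi_j(z'),\qquad\omega_j\in\{-1,1\},$$

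belong to $\mathcal B_\beta$. We average (4) over independent uniform signs $\omega_j$.

Fix $x\in\Omega_0$ with $\Phi_j(x')=1$, a height $|y|\le t/2$, and all signs other than $\omega_j$. The choices $\omega_j=\mp1$ give functions $\mu_a^\pm$ with $\mu_a^\pm(x)=\pm\gamma$. Their difference satisfies $|u_a|\le2\cdot\mathbf 1_{D_a}$, where

$$D_a=\{z\in\Omega:\ z'\in Q_j,\ |z_d-x_d-a\cdot(z'-x')|\le2t\}.$$

Put $p(z)=t/(t+|z-x|)$. By (3) applied to $\mathbf 1_{[-2t,2t]}$, we have $\mathbb P_a(z\in D_a)\le Cp(z)$. This gives (2) with $\rho=Cnt^d$. The Cauchy–Schwarz inequality gives

$$\mathbb E_a\langle\varphi,u_a\rangle^2\le4\,\mathbb E_a\Big[\int_{D_a}p\ \int_{D_a}\frac{\varphi^2}p\Big]\le C\|\varphi\|_{L^2}^2\ t^2\!\int_{Q_j}\frac{dz'}{t+|z'-x'|}.\tag{5}$$

The last integral is at most $C\ell^{d-2}$, and $nt^d\le nt^2\ell^{d-2}\le c^2$. Hence Theorem 3.5 applies when $c$ is small. The admissible points $x$ fill a fixed fraction of $\Omega_0$, so (4) gives a lower bound of order $t$.

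If $\beta=\infty$ or $d=2$, use a single cell and $\Phi_1\equiv1$, so that all boundaries are affine. The integral in (5) is then $O(1)$ for $d\ge3$ and $O(\log(1/t))$ for $d=2$. The same argument works with $t=cn^{-1/2}$ and $t=c(n\log n)^{-1/2}$, respectively. ∎

### 4.3 Piecewise smooth noise ($\mathcal P^\alpha_\beta$)

One might expect the rate of Theorem 4.3 to reappear when $\alpha$ is large. For $d\ge3$ it does so only if $\beta\le2$.

**Theorem 4.4.** *Let $\alpha>0$, $1\le\beta\le\infty$ and $s=\min\{\beta,1+\alpha,2\}$. For $d\ge3$,*

$$n^{-\frac s{2s+d-2}}\lesssim R_{\rm lin}(\mathcal P^\alpha_\beta)\lesssim\Big(\frac{\log n}n\Big)^{\frac s{2s+d-2}} .$$

*For $d=2$, the upper bound is the same and the lower bound is $(n\log n)^{-1/2}$.*

*Proof of the lower bound.* If $d=2$ or $s=\beta$, use Theorem 4.3 and $\mathcal U_\beta\subset\mathcal P^\alpha_\beta$. So let $d\ge3$.

Fix an even smooth kernel $k$ supported in $[-1,1]$, with integral $1$ and vanishing moments of orders $1,\dots,d-1$. Write $k_h=h^{-1}k(\cdot/h)$ and

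$$\psi_y=\mathbf 1_{[-y,y)}-\mathbf 1_{[-y,y)}*k_h,\qquad0<y\le t\le h .$$

The second term is bounded by $Ct/h$ and supported in $[-2h,2h]$. Also $|\hat\psi_y(\xi)|\le Ct\min\{1,|h\xi|^d\}$. Therefore

$$|\psi_y(v)|\le\frac{Ct}{t+|v|},\qquad I(\psi_y)+t^d\le Ct^2h^{d-2}.\tag{6}$$

Suppose that $s=1+\alpha$, so $\alpha\le1$. Put $h=n^{-1/(2\alpha+d)}$, $t=ch^{1+\alpha}$ and

$$q=2\gamma\,\mathbf 1_{[-t,t)}*k_h,\qquad f^+(v)=\gamma\operatorname{sgn}(v+t)-q(v),\qquad f^-(v)=\gamma\operatorname{sgn}(v-t).$$

Since $|q|\le Ct/h$ and $|q'|\le Ct/h^2$, the $\alpha$-Hölder norm of $q$ is $O(c)$. Thus both profiles define members of $\mathcal P^\alpha_\infty$ for small $c$. Their difference is $2\gamma\psi_t$, and $nt^2h^{d-2}=c^2$. By (6), Corollary 3.8 applies with $\delta=\gamma_0$ and gives a lower bound of order $t\asymp n^{-s/(2s+d-2)}$.

The remaining case $s=2$ follows from the next lemma, which is proved in Appendix A.3. ∎

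**Lemma 4.5.** *For $d\ge3$ and every $\alpha>0$, we have $R_{\rm lin}(\mathcal P^\alpha_\infty)\gtrsim n^{-2/(d+2)}$.*

**Remark 4.6.** The lemma uses more than pairs of nearby distributions. A good rule has the correct mean score for almost every position of a step. A tent-shaped function is a superposition of differences of steps, and their contributions all have the same sign. The rule must therefore respond strongly to a tent added to $\mu$, although the Bayes classifier is unchanged. Hayakawa and Suzuki (2020) use superpositions of one-jump functions to bound the squared error of linear estimators. For classification we must also control the rare positions at which the score has the wrong sign and a large magnitude.

## 5 Summary and discussion

### 5.1 Summary

We have determined the optimal exponent of linear rules for smooth decision boundaries under three noise models. In each model they are polynomially slower than empirical risk minimization as soon as $\beta>1$. For half-spaces with Massart noise, they need order $\varepsilon^{-d}$ samples to reach excess risk $\varepsilon$, while order $\varepsilon^{-1}\log(1/\varepsilon)$ samples suffice for empirical risk minimization. Together with Theorem 2.3, the results separate deep networks from squared-loss kernel methods in classification error itself.

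### 5.2 Discussion and future work

The lower bounds require linearity in the labels. They do not cover kernel machines trained with the hinge or logistic loss, or tuning that uses the labels. Whether the rate $n^{-1/d}$ persists for those methods is not settled here.

Lemma 3.2 also needs $\gamma_1<1$. With noiseless labels the score has no conditional variance, so a different argument would be required.

Finally, logarithmic gaps remain in Theorem 4.4 and in the case $\kappa=0$ of Theorem 4.1, and we have not tracked the dependence of the constants on $d$.

## Appendix A Proofs

### A.1 Proof of Theorem 2.3

For a fixed classifier $g$, let $D=\{g\ne\operatorname{sgn}\mu\}$ and $\mathcal E(g)=\int_D|\mu|$. At least half of $D$ lies in $\{|\zeta_b|\ge|D|/4\}$, so $\mathcal E(g)\ge c|D|^{1+\kappa}$. The difference between the losses of $g$ and $\operatorname{sgn}\mu$ therefore has variance at most $|D|\le C\mathcal E(g)^{1/(1+\kappa)}$.

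Consider $N$ classifiers $\operatorname{sgn}\zeta_{\tilde b}$ whose boundaries approximate every member of $\mathcal B_\beta$ uniformly within $\varepsilon$. One of them has $\mathcal E\le\varepsilon^{1+\kappa}$. By Bernstein's and Young's inequalities, with probability at least $1-2Ne^{-u}$ each empirical excess risk differs from $\mathcal E(g)$ by at most

$$\tfrac12\mathcal E(g)+C(u/n)^{\frac{1+\kappa}{1+2\kappa}}+Cu/n .$$

For $\log(2N)\le n$, integrating this tail bounds the risk of the minimizer by

$$C\varepsilon^{1+\kappa}+C(\log(2N)/n)^{\frac{1+\kappa}{1+2\kappa}}.$$

We can take $\log N\lesssim\varepsilon^{-(d-1)/\beta}$ for finite $\beta$ (Kolmogorov and Tikhomirov, 1959), and $\log N\lesssim\log(1/\varepsilon)$ for $\beta=\infty$. For finite $\beta$, the approximants can be ReLU networks with $\log N\lesssim\varepsilon^{-(d-1)/\beta}\log^C(1/\varepsilon)$ (Schmidt-Hieber, 2020, Theorem 5 and Lemma 5). The choice $\varepsilon=n^{-1/(2\kappa+1+(d-1)/\beta)}$ proves the theorem. ∎

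### A.2 Proof of Lemma 3.4

We use the symmetrization argument of Rudelson (1999). Grouping the vectors by length avoids a factor $\log n$.

Let $V_i$ be the function $a\mapsto u_a(X_i)$, regarded as an element of $L^2(\mathbb P_a)$, and put $M=\sum_iV_i\otimes V_i$. The supremum in the lemma equals $\|M\|$. Define $U\varphi=\langle\varphi,u_a\rangle\in L^2(\mathbb P_a)$. Then $\mathbb EM=nUU^*$, so (1) gives $\|\mathbb EM\|\le\rho$. With independent uniform signs $\epsilon_i$,

$$\mathbb E\|M\|\le\rho+2\,\mathbb E\Big\|\sum_i\epsilon_iV_i\otimes V_i\Big\| .$$

For $j\ge0$, let $G_j=\{i:2^{1-j}<\|V_i\|^2\le2^{2-j}\}$ and let $N_j$ be its cardinality. Every nonzero $V_i$ belongs to one group, and (2) gives $\mathbb EN_j\le\rho2^{jd}$.

For symmetric $N\times N$ matrices $A_i$, the matrix Khintchine inequality (Tropp, 2015, Theorem 4.1.1) states that

$$\mathbb E\Big\|\sum_i\epsilon_iA_i\Big\|\le\sqrt{2\log(2N)}\,\Big\|\sum_iA_i^2\Big\|^{1/2}.$$

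Given $X^n$, apply it on the span of $\{V_i:i\in G_j\}$, which has dimension at most $N_j$. We have $(V_i\otimes V_i)^2=\|V_i\|^2\,V_i\otimes V_i$, and $\log(2N)\le CN^{1/(2d)}$ for $N\ge1$. Hence

$$\mathbb E_\epsilon\Big\|\sum_{i\in G_j}\epsilon_iV_i\otimes V_i\Big\|\le C2^{-j/2}N_j^{1/(4d)}\|M\|^{1/2},$$

which also holds when $N_j=0$. By the Cauchy–Schwarz and Jensen inequalities, the expectation of the right side is at most $C2^{-j/4}\rho^{1/(4d)}(\mathbb E\|M\|)^{1/2}$. Summing over $j$ gives

$$\mathbb E\|M\|\le\rho+C\rho^{1/(4d)}(\mathbb E\|M\|)^{1/2}.$$

Since $\|M\|\le4n$, we may solve this inequality, and the lemma follows. ∎

### A.3 Proof of Lemma 4.5

**The distributions.** Fix an integer $m\ge\max\{d+2,\alpha+1\}$ and define

$$\chi(v)=\big(1-(32v)^2\big)_+^m,\qquad\Lambda(v)=2\int_{|v|}^\infty\chi(r)\,dr .$$

The tent $\Lambda$ is a superposition of differences of steps:

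$$\Lambda(v)=\int_0^\infty\chi(r)\big[\operatorname{sgn}(v+r)-\operatorname{sgn}(v-r)\big]dr .\tag{7}$$

Its restriction to either half-line extends to a $C^m$ function on $\mathbb R$. For a small constant $\eta>0$, the two profiles $\gamma(\operatorname{sgn}\pm\eta\Lambda)$, evaluated at $z_d-a\cdot z'-\lambda$, therefore define members of $\mathcal P^\alpha_\infty$. They have the same Bayes classifier.

Define $t$ and $h$ by

$$t=c_1h^2,\qquad nt^2h^{d-2}=c_2 .$$

We will choose $c_1$ small and then $c_2$ small depending on $c_1$. Note that $t\asymp n^{-2/(d+2)}$.

Fix $x\in\Omega_0$. Given $(X^n,a)$, let $W$ be the set of $y\in[-\frac1{16},\frac1{16}]$ for which at least one of the two functions with intercept $\lambda(x,a,y)$ is unsafe. We will prove

$$\mathbb P_{X^n,a}(|W|\ge t/2)\ge1/2 .\tag{8}$$

Adding the inequalities (4) for the two families then gives $2\sup R\ge\gamma_0|\Omega_0|c_0t/4$, which is the lemma.

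**The scores.** Put $v_i=X_{i,d}-x_d-a\cdot(X_i'-x')$ and

$$T(y)=w_0+\gamma\sum_iw_i\operatorname{sgn}(v_i-y),\qquad N(y)=\int\chi(r-y)\operatorname{sgn}(y-r)\,T(r)\,dr .$$

By (7), the mean scores at height $y$ are $T(y)\pm\eta N(y)$. For $|y|\le\frac1{16}$ outside $W$, Lemma 3.2 gives

$$T(y)\ge c_0|w|\quad(y\le0),\qquad-T(y)>c_0|w|+\eta|N(y)|\quad(y>0).\tag{9}$$

In particular, $|W|\ge\frac1{16}$ if $w=0$.

**A good event.** With the kernel $k$ of Section 4.3, split $T=T_0+T_1$, where $T_0=T*k_h$. Then

$$T_1(y)=\gamma\sum_iw_i\psi^*(v_i-y),\qquad T_1(-y)-T_1(y)=2\gamma\sum_iw_i\psi_y(v_i),$$

where $\psi^*=\operatorname{sgn}-\operatorname{sgn}*k_h$. The function $\psi^*$ is bounded and supported in $[-h,h]$. Its Fourier transform has modulus $2|1-\hat k(h\xi)|/|\xi|$, so $I(\psi^*)\le Ch^d$.

Apply Lemmas 3.7 and 3.4 to constant multiples of $\psi_y$ and $\psi^*$. Using (6), $nh^d\to\infty$ and the convention $0/0=0$, we obtain

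$$\mathbb E\frac{(T_1(-y)-T_1(y))^2}{|w|^2}\le Cc_2^{1/(2d)}\quad(0<y\le t),$$

$$\mathbb E\frac{T_1(y)^2}{|w|^2}\le Cnh^d=\frac{Cc_2}{c_1t}\quad(y\in\mathbb R).$$

For small $c_2$, Fubini's theorem and Markov's inequality show that the following hold together with probability at least $1/2$:

$$\big|\{0<y\le t:\ |T_1(-y)-T_1(y)|>c_0|w|\}\big|\le t/2,\tag{10}$$

$$2t\int_{-1/16}^{1/16}T_1^2\le|w|^2/16 .\tag{11}$$

To prove (8), assume (10), (11) and $|W|<t/2$. We derive a contradiction. There is $y\in(0,t]$ such that $y,-y\notin W$ and $y$ is outside the set in (10). For this $y$, (9) gives

$$T_0(-y)-T_0(y)>c_0|w|+\eta|N(y)| .\tag{12}$$

**The response to the tent.** Put

$$D=\int\chi(r-y)|T(r)|\,dr,\qquad W'=W\cup[0,y],$$

so that $|W'|\le2t$. For large $n$ the support of $\chi(\cdot-y)$ lies in $[-\frac1{16},\frac1{16}]$. By (9), the integrand defining $N(y)$ is nonnegative outside $W'$. Hence

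$$N(y)\ge D-2\int_{W'}\chi(r-y)\big(|T_0(r)|+|T_1(r)|\big)\,dr .\tag{13}$$

By (11) and the Cauchy–Schwarz inequality, $\int_{W'}|T_1|\le|w|/4$.

To bound the term with $T_0$, note that $T(-y)\ge0>T(y)$ and that the oscillation of $T$ is at most $2\sum_i|w_i|$. Thus $\sup|T|\le2\sqrt n\,|w|$. Since $\chi^{1/m}$ is Lipschitz, $\chi(r)\le C(\chi(r')+h^m)$ whenever $|r-r'|\le h$. Together with $|T_0(r)|\le Ch^{-1}\int_{r-h}^{r+h}|T|$, this yields

$$\chi(r-y)|T_0(r)|\le Ch^{-1}D+Ch^m\sqrt n\,|w| .$$

Both $t/h$ and $h^m\sqrt n$ tend to zero. For large $n$, (13) therefore gives

$$N(y)\ge D/2-|w| .\tag{14}$$

**The contradiction.** For large $n$ we have $\chi(\cdot-y)\ge\frac12$ on $[-2h,2h]$. Thus, for $|r|\le t$,

$$|T_0'(r)|\le Ch^{-2}\int_{-2h}^{2h}|T|\le2Ch^{-2}D .$$

By (14) and $t=c_1h^2$,

$$T_0(-y)-T_0(y)\le C_*c_1\big(|N(y)|+|w|\big),$$

where $C_*$ depends only on $k$. If $C_*c_1\le\min\{c_0,\eta\}$, this contradicts (12). Hence (8) holds. ∎

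### A.4 Proofs of the upper bounds

If $x_d\notin[\frac14,\frac34]$, the Bayes label is known and we output it using $w_0$ alone. Fix any other $x$ and put $\tau=\zeta_b(x)$.

Let $Q'\subset\mathbb R^{d-1}$ be a cube of side $1/(8dL)$ with a vertex at the origin. Orient it in each coordinate toward the more distant face of the unit cube, as seen from $x'$. Put $Q=Q'\times[-1,1]$. Then

$$|b(x'+rz')-b(x')|\le r/8\qquad(z'\in Q',\ 0<r\le1/4).\tag{15}$$

All our rules take the sign of a score $\hat S=n^{-1}\sum_iY_iK_x(X_i)$, where $K_x$ does not depend on $\mu$. They are therefore linear. If $|K_x|\le Ch^{-d}$ and its support has measure at most $Ch^d$, Bernstein's inequality gives

$$\mathbb P\big(|\hat S-\mathbb E\hat S|\ge u\big)\le2\exp(-cnh^du^2),\qquad0<u\le1.\tag{16}$$

Let $\hat A_r$ be the score whose kernel is the uniform density on $x+rQ$, and put $A_r=\mathbb E\hat A_r$.

**Theorem 4.1.** Use $\hat A_h$. If $|\tau|\ge3h$, then by (15) the box lies on the same side as $x$, and $|\zeta_b|\ge|\tau|/2$ on it. Hence $A_h\operatorname{sgn}\tau\ge\gamma_0(|\tau|/2)^\kappa$. By (16),

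$$R\lesssim h^{1+\kappa}+\int_0^1\tau^\kappa\exp(-cnh^d\tau^{2\kappa})\,d\tau .$$

Take $h=n^{-1/(2\kappa+d)}$ for $\kappa>0$, and $h=(C\log n/n)^{1/d}$ with $C$ large for $\kappa=0$. ∎

**Theorem 4.3.** We localize the estimation of a boundary by column sums (see Korostelev and Tsybakov, 1993). Choose a bounded kernel $K_0$ on $Q'$ such that $\int K_0P=P(0)$ for every polynomial $P$ of degree at most $\lceil\beta\rceil-1$, or at most $1$ if $\beta=\infty$. Put

$$K_1(z)=\tfrac12K_0(z')\mathbf 1_{\{|z_d|\le2\}} .$$

For $|u|\le2$ we have $\frac12\int_{-2}^2\operatorname{sgn}(u+z_d)\,dz_d=u$. For $h\le1/8$ and $|\tau|\le h$, (15) and Taylor's theorem therefore give

$$\int K_1(z)\mu(x+hz)\,dz=\frac\gamma h\int K_0(z')\big(x_d-b(x'+hz')\big)\,dz'=\frac\gamma h\big(\tau+O(h^\beta)\big),$$

where $h^\infty=0$.

Let $K_2$ be the uniform density on $Q'\times\{\frac14\le|z_d|\le\frac12\}$. By (15), at least half of its mass falls on the same side as $x$, and all of it does when $|\tau|>h$. Put $K=K_1+(1+\|K_1\|_{L^1})K_2$, and let $\hat S_h$ be the score with kernel $h^{-d}K((\cdot-x)/h)$. For every $\tau$,

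$$h\,\mathbb E\hat S_h\cdot\operatorname{sgn}\tau\ge\gamma\min\{|\tau|,h\}-Ch^\beta .\tag{17}$$

For $d\ge3$, take $h=\frac18n^{-1/(2\beta+d-2)}$. Integrating (16) over $\tau$ gives

$$R\lesssim h^\beta+(nh^{d-2})^{-1/2}+e^{-cnh^d}.$$

Since $\beta>1$, $nh^d$ grows polynomially, and the claimed rate follows.

For $d=2$, choose $\frac1{2\beta}<\theta_1<\theta_2<\frac12$ and put $h_*=n^{-\theta_2}$. Use the score $\sum_hh\hat S_h$, summed over dyadic $h\in[h_*,n^{-\theta_1}]$. There are order $\log n$ terms. The combined kernel is bounded by $C/(h_*+|z-x|)$, so its supremum is $O(1/h_*)$ and its squared $L^2$ norm is $O(\log n)$.

By (17), for $|\tau|\ge n^{-\theta_1\beta}$ the mean of the score has the correct sign and modulus at least $c\min\{|\tau|,h_*\}\log n$. Bernstein's inequality bounds the error probability by

$$2\exp\big(-cn\log n\cdot\min\{|\tau|,h_*\}^2\big).$$

Integration over $\tau$ gives $R\lesssim(n\log n)^{-1/2}$. ∎

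**Theorem 4.4.** If $s=1$, use Theorem 4.1. Otherwise $1<s\le2$, the functions $\mu_1,\mu_2$ are $(s-1)$-Hölder, and $b$ differs from its tangent plane by $O(r^s)$ at distance $r$. We use

$$\hat S=\hat A_h-\hat A_{2h}+\delta\hat A_h .$$

The difference of averages locates the boundary, as in the edge detector of Marr and Hildreth (1980). The last term supplies the correct sign away from it.

By symmetry let $\tau>0$. For $z$ uniform on $Q$, put $V=z_d-\nabla b(x')\cdot z'$. Since $|\nabla b(x')\cdot z'|\le\frac18$, the density of $V$ equals $\frac12$ on $[-\frac78,\frac78]$. Freezing $\mu_1,\mu_2$ at $x$ and replacing $b$ by its tangent plane gives

$$A_r=\mu_1(x)-\big(\mu_1(x)+\mu_2(x)\big)\,\mathbb P(V<-\tau/r)+O(r^{s-1}).$$

Consequently, for some constant $C_1$,

$$\mathbb E\hat S\ge2\gamma_0\,\mathbb P\Big(-\frac\tau h\le V<-\frac\tau{2h}\Big)-C_1h^{s-1}+\delta A_h .$$

Set $\delta=(C_1+1)h^{s-1}/\gamma_0$. If $\tau>9h/8$, then $A_h\ge\gamma_0$ by (15), so $\mathbb E\hat S\ge h^{s-1}$. If $\tau\le9h/8$, the displayed probability is at least $\tau/(8h)$. Since $|A_h|\le1$, we again have $\mathbb E\hat S\ge h^{s-1}$ once $\tau\ge C_2h^s$ for a large constant $C_2$. By (16),

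$$R\lesssim h^s+\exp(-cnh^{2s+d-2}).$$

The choice $h=(C\log n/n)^{1/(2s+d-2)}$ with $C$ large completes the proof. ∎
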